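# Restricted Norm Multiplicativity of Circular Convolutions on Random Supports

Claude

*Autonomous unpublished manuscript*

*Abstract*—For the worst supports, the lower norm bound of an $(S,F)$-sparse circular convolution is zero or exponentially small. We ask how it behaves for typical supports, when the coefficients are still chosen adversarially. For random supports of polynomial size in $\mathbb Z_N$ we find a dichotomy: either there are exact zero divisors, or the restricted norm multiplicativity property holds with a constant independent of the dimension. The boundary is determined by the least prime factor of $N$. For prime $N$ the constant is dimension-free up to $S,F=N^{1-\eta}$ for every fixed $\eta>0$, and this range is optimal. The proof rests on an uncertainty principle: for prime $N$, the Fourier transform of every vector on such a support is bounded below at all but an arbitrarily small fraction of the frequencies.

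## I. INTRODUCTION

A time-invariant channel $\mathbf y$ acts on a cyclically extended signal $\mathbf x$ by

$$\mathbf r=\mathbf x\circledast\mathbf y+\mathbf n. \tag{1}$$

Suppose that $\mathbf x$ and $\mathbf y$ are supported on sets $I,J\subset\mathbb Z_N$ of sizes $S$ and $F$. The output stands out from the noise $\mathbf n$ only if the inputs cannot nearly annihilate each other. Walk and Jung [1] formalized this as the *restricted norm multiplicativity property* (RNMP), and showed that it permits compressed sampling at a rate additive in $S$ and $F$. They verified it for positive inputs and for properly separated supports, meaning that all sums $i+j$ are distinct. They also mentioned the possibility of a probabilistic setting. For large random supports, however, the birthday bound limits proper separation to $SF=O(\sqrt N)$. We ask: *up to which size do random supports have the RNMP with a constant independent of $N$, $S$ and $F$?*

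Worst-case results do not answer this. For prime $N$, Tao's uncertainty principle [2] excludes zero divisors if $S+F\le N+1$, but gives no uniform bound. On torsion-free groups, Walk, Jung and Pfander [3] obtained a bound depending only on $S$ and $F$, which necessarily decays exponentially when $S=F$.

The closest result for random sets is Bourgain's $\Lambda(q)$ theorem [4], [5]; see [6] for recent consequences. It shows that the transform of each input is large on some small fixed fraction of the frequencies. The two inputs could still occupy disjoint fractions. On the circle, Mikheev [7] proved that a function with $\Lambda(q)$ spectrum cannot vanish on a set of positive measure, and Hare [8] extended this to compact groups. Their constants depend on the set. Nazarov [9] obtained constants depending only on its measure, for spectra in which differences have boundedly many representations. Random sets much larger than $\sqrt N$ violate that hypothesis, and on finite groups even the analogous statement is false (Section III-d).

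Section II states and proves the dichotomy and the underlying uncertainty principle. Section III applies them to erasures and Fourier sampling. Section IV closes with a conjecture on the constant.

## II. MAIN RESULT

*Definition 1:* For $I,J\subset\mathbb Z_N$, let $\alpha(I,J)$ and $\beta(I,J)$ be the minimum and maximum of

$$\frac{\|\mathbf x\circledast\mathbf y\|}{\|\mathbf x\|\,\|\mathbf y\|}$$

over nonzero complex vectors supported on $I$ and $J$, respectively.

*Remark 1:* The definition in [1] allows redundant factorizations of an output to be discarded. As in [3], we keep all of them, so our lower bounds imply the RNMP of [1]. Our upper bounds concern the stronger form in Definition 1 and are attained by real vectors.

### A. Notation

A *random set of density $\delta$* contains each element of $\mathbb Z_N$ independently with probability $\delta$. Integrals and $L^q$ norms of functions on $\mathbb Z_N$ refer to the uniform probability measure $\mu$, and $\|f\|=\|f\|_2$. Put $e_n(t)=e^{2\pi int/N}$ and $\hat f(n)=\langle f,e_n\rangle$. We write $\mathcal T(A)$ for the span of $\{e_n\}_{n\in A}$ and $P_A$ for the orthogonal projection onto it. A function is *$k$-sparse* if it has at most $k$ nonzero Fourier coefficients. For $f_{\mathbf x}=\sum x_ne_n$ we have

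$$\|\mathbf x\circledast\mathbf y\|=\|f_{\mathbf x}f_{\mathbf y}\|. \tag{2}$$

Let $\rho_L(I)$ be the largest value of $\mu\{f=0\}$ over nonzero $f\in\mathcal T(I)$ whose spectrum lies in one coset of a subgroup of order at most $L$. For prime $N>L$ we have $\rho_L(I)=0$.

Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$.

### B. Main Theorems

*Theorem 1:* Fix $\eta_1,\eta_2\in(0,1)$ and put $a=\lfloor1/\eta_1\rfloor$, $b=\lfloor1/\eta_2\rfloor$. Let $p$ be the least prime factor of $N$, and let $I,J$ be random sets of densities $N^{-\eta_1},N^{-\eta_2}$. The following hold with probability tending to one as $N\to\infty$.

1. If $\min\{a,b\}=1$ or $a+b\le p+1$, then $\alpha(I,J)\ge c$, where $c>0$ depends only on $\eta_1,\eta_2$.
2. Otherwise, provided $1/\eta_1$ and $1/\eta_2$ are not integers, $\alpha(I,J)=0$.
3. Let $N$ be prime, $\eta_2\le\eta\le1/2$ and $\ell=\lfloor1/(2\eta)\rfloor$. Then $\alpha(I',J)\le\ell^{-1/2}$ for any prescribed $I'$ with $|I'|\ge2$. If also $\eta_1\le\eta$, then $\alpha(I,J)\le\binom{2\ell-2}{\ell-1}^{-1/2}$.

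*Remark 2:* Part 1 extends to smaller densities by monotonicity and needs no independence between $I$ and $J$. For prime $N$ and independent supports with at least two points each, $\alpha$ therefore stays bounded below exactly when $\max\{S,F\}\le N^{1-\Omega(1)}$. For $S=F=N^\gamma$ and fixed $p$, the transition is at

$$\gamma=1-\frac1{\lfloor(p+3)/2\rfloor}.$$

This equals $1/2$ for even $N$, $2/3$ for $p=3$, and $3/4$ for $p=5$.

Theorem 1 follows from the next result, which says that small subgroups are the only source of large near-zero sets.

*Theorem 2:* For $\eta,\epsilon\in(0,1)$ there is $L$ with the following property. If $N\ge L$ and $I$ is a random set of density at most $N^{-\eta}$, then with probability at least $1-N^{-\eta/2}$ every nonzero $f\in\mathcal T(I)$ satisfies

$$\mu\{|f|\le\|f\|/L\}\le\rho_L(I)+\epsilon. \tag{3}$$

*Remark 3:* The term $\rho_L(I)$ cannot be reduced, by its definition. The proof uses compactness and gives no explicit $L$.

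The main idea is as follows. A Lipschitz function of a $k$-sparse polynomial has only $O(k)$ significant coefficients in $I$. After an explicit term is subtracted, random sparsification improves $O(k)$ to a small multiple of $k$. This yields a Gaussian integration-by-parts formula, valid for all coefficient choices, which reduces (3) to polynomials with boundedly many terms. The sparsification is a variant of Maurey's empirical method, and the formula is modelled on Stein's lemma.

### C. Three Properties of Random Sets

*Lemma 1:* There are $m,C,K$ and $q>2$, depending only on $\eta$, such that for large $N$ the following hold with probability at least $1-N^{-\eta/2}$.

**(A)** $I$ contains no sumset $A+B$ with $|A|=|B|=m$.

**(B)** $\|f\|_q\le K\|f\|$ for all $f\in\mathcal T(I)$.

**(C)** Let $\phi(z)$ be $\chi(z)$ or $e^{i\operatorname{Re}z}$. For all $k\ge1$ and all $k$-sparse $u,v$ with $\|u\|\le N$ and $\|v\|\le1$, there is $Z$ with

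$$|Z|\le Ck,\qquad\|P_{I\setminus Z}(v\,\phi(u))\|\le N^{-\eta/5}.$$

*Proof:* For (A), put $d=\lceil3/\eta\rceil$ and $m=d^3$. From $m$-sets $A,B$ one can greedily select $d$-subsets whose $d^2$ sums are distinct. So (A) fails with probability at most $N^{2d-\eta d^2}\le N^{-3}$.

Bourgain's theorem [4], [5] states that for each $q>2$ a random set of density $N^{2/q-1}$ satisfies (B), with $K=K(q)$, with probability at least $1/2$. Take $2/q=1-\eta/2$ and $R=\lfloor N^{\eta/2}\rfloor$. The union of $R$ independent copies of $I$ has density at most $N^{2/q-1}$, and (B) passes to subsets. Hence (B) holds for $I$ with probability at least $2^{-1/R}\ge1-(\ln2)/R$.

For (C), round the real and imaginary parts of the coefficients of $u,v$ towards zero, to multiples of $N^{-3}$. This changes $v\phi(u)$ by $O(N^{-2})$ in norm and leaves at most $N^{20k}$ functions $g$, all with $\|g\|\le1$.

For each $g$, order $\mathbb Z_N$ by decreasing $|\hat g|$. The probability that $I$ contains at least $j$ of the first $jR$ frequencies is at most $(eRN^{-\eta})^j\le N^{-\eta j/3}$. Take $C=\lceil66/\eta\rceil$ and sum over $j\ge Ck$, $g$ and $k$. The total is $O(N^{-2})$.

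Outside these events, the $j$-th largest coefficient of $P_Ig$ has squared modulus at most $1/(jR)$ for every $j\ge Ck$. These squares sum to at most $(1+\ln N)/R$, which gives (C). ∎

### D. Reduction to a Limit

Suppose that Theorem 2 fails, with $3\epsilon$ in place of $\epsilon$. For every large $\nu$ there are then $N\ge\nu$, a set $I$ satisfying (A)–(C), and $f\in\mathcal T(I)$ with $\|f\|=1$ and

$$\mu\{|f|\le1/\nu\}>\rho_\nu(I)+3\epsilon.$$

We suppress the index $\nu$ and pass to subsequences freely. We may assume that $\rho_\nu(I)\to\rho$ and that the law of $f$ converges to a probability measure $\lambda$ on $\mathbb C$. Thus

$$\lambda(\{0\})\ge\rho+3\epsilon,\qquad\limsup\rho_L(I)\le\rho\quad\text{for each fixed }L. \tag{4}$$

Through Section II-F, "bounded", $O(1)$ and $o(1)$ refer to $\nu\to\infty$ with all other parameters fixed. The symbol $C'$ denotes constants depending only on $\eta$.

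*Lemma 2:* Let $\Delta=-\Delta$ have bounded size.

(a) All but boundedly many $j\in\mathbb Z_N$ satisfy $|(j+\Delta)\cap I|<m$. The same holds for $-I$.

(b) Join $n,n'\in I$ if $n-n'\in\Delta$. All but boundedly many vertices lie in components with fewer than $m$ vertices. We call these components *clusters*.

(c) Let $Q\in\mathcal T(\Delta)$. If $v$ is $k$-sparse, then $P_I(Qv)$ is $(mk+O(1))$-sparse. If $h\in\mathcal T(I)$ and $v$ lies in $\mathcal T(I)$ or $\mathcal T(-I)$, then

$$|\langle Qv,h\rangle|\le\|\hat Q\|_\infty\big(m\|v\|\|h\|+O(1)\|\hat v\|_\infty\|\hat h\|_\infty\big). \tag{5}$$

(d) Let $\|v\|\le1$, $\|\hat v\|_\infty\to0$ and $\theta>0$. There is a symmetric $\Delta_0$ of bounded size such that, for all $\Delta\supset\Delta_0$, all functions $W$ and both signs,

$$\sum_j|\hat v(j)|^2\|P_I(e_{\pm j}W)\|^2\le\theta\|W-P_\Delta W\|^2+\|P_\Delta W\|^2. \tag{6}$$

*Proof:* By (A), each $m$-set $B$ admits fewer than $m$ elements $j$ with $j+B\subset I$. Taking $B\subset\Delta$ gives (a). Taking $B$ in the $m$-fold sumset of $\Delta\cup\{0\}$ gives (b).

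The first claim of (c) follows from (a). For (5), consider the bipartite graph between the spectra of $v$ and $h$ with edges $n-j\in\Delta$. After deleting boundedly many edges, all degrees are below $m$. Apply Cauchy–Schwarz to the remaining edges.

For (d), call $d$ *popular* if $\sum_j|\hat v(j)|^2\,1_I(d+j)>\theta$. If $D$ were a set of $\lceil m/\theta\rceil$ popular elements, then (a) would give

$$m<\sum_j|\hat v(j)|^2\,|(j+D)\cap I|\le m-1+o(1).$$

So there are boundedly many, and likewise with $d-j$ in place of $d+j$. Let $\Delta_0$ consist of all these elements and their negatives. Expanding the left side of (6) by Parseval proves the claim. ∎

*The limit group.* Let $n_1,n_2,\dots$ be a finite or infinite list of distinct elements of $I$, each defined for large $\nu$. Along a subsequence, each integer relation among them holds either for all large $\nu$ or for no large $\nu$. Let $\Gamma$ be the abelian group with generators $\gamma_j$ and the relations that hold. Let $\Omega$ be its compact dual with Haar probability measure, and put $\Lambda=\{\gamma_j\}$.

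On any finitely generated subgroup, $\gamma_j\mapsto n_j$ eventually defines a homomorphism, injective on any given finite set. Moreover, $(e_{n_j})_{j\le k}$ converges in law to $(\gamma_j)_{j\le k}$, since all mixed moments eventually agree. Thus $\Lambda$ inherits (A), (B) and Lemma 2(b).

*Lemma 3:* A nonzero polynomial on $\Omega$ with spectrum in $\Lambda$ vanishes on a set of measure at most $\rho$. Furthermore, there is $c_0>0$ such that, for large $\nu$,

$$\int w|h|^2\ge c_0\|h\|^2 \tag{7}$$

whenever $h\in\mathcal T(I)$ is $m$-sparse, $0\le w\le1$ and $\int w\ge\rho+2\epsilon$. The same inequality holds on $\Omega$ for spectra in $\Lambda$.

*Proof:* The spectrum of the polynomial generates a group $\mathbb Z^d\times G$ with $G$ finite. Write the polynomial as $\sum_{v\in\mathbb Z^d}h_v(\tau)e^{iv\cdot t}$, with $\tau\in\hat G$, and fix a nonzero $h_v$. Whenever $h_v(\tau)\ne0$, the sum is nonzero for almost every $t$. For large $\nu$ the group $G$ embeds in $\mathbb Z_N$, and the terms belonging to $v$ correspond to elements of $I$ in one coset of its image. So $h_v$ vanishes on a fraction at most $\rho_{|G|}(I)$ of $\hat G$. Now use (4).

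It follows that, for some $\kappa>0$ and all large $\nu$, every $m$-sparse $h\in\mathcal T(I)$ satisfies $\mu\{|h|<\kappa\|h\|\}\le\rho+\epsilon$. Otherwise, normalized counterexamples would converge along a subsequence to a nonzero polynomial on a limit group vanishing on measure at least $\rho+\epsilon$. The bound passes to $\Omega$ by convergence in law. Take $c_0=\epsilon\kappa^2$. ∎

Let $w$ be as in (7), and let $\Delta=-\Delta$ contain every $d$ with $|\hat w(d)|\ge\theta$. If the spectrum of $h$ lies in the union of the clusters, then

$$\int(P_\Delta w)|h|^2\ge(c_0-m\theta)\|h\|^2. \tag{8}$$

Indeed, cross terms between different clusters vanish. For the part $h_B$ on one cluster, replacing $P_\Delta w$ by $w$ costs at most $\theta\|\hat h_B\|_1^2\le m\theta\|h_B\|^2$.

### E. Two Sampling Lemmas

In both proofs, $s\in(0,1)$ is fixed and the $\omega_j$ are independent, equal to $1/s$ with probability $s$ and to $0$ otherwise.

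*Lemma 4:* Let $u$ be $k$-sparse with $\|u\|=O(1)$, and suppose that $w=\chi(u)$ satisfies $\int w\ge\rho+2\epsilon$. If $h\in\mathcal T(I)$, $\|h\|\le1$ and $k\|\hat h\|_\infty^2\to0$, then

$$\int w|h|^2\ge c_0\|h\|^2-o(1).$$

*Proof:* Fix $\theta>0$ and put $\Delta_1=\{d:|\hat w(d)|\ge\theta\}$ and $w_1=w-P_{\Delta_1}w$. The set $\Delta_1$ is symmetric and has at most $\theta^{-2}$ elements. Deleting boundedly many terms changes $h$ by $o(1)$, so (8) applies up to $o(1)$. It therefore suffices to show

$$|\langle w_1h,h\rangle|\le C'\sqrt\theta+o(1). \tag{9}$$

Let $y_1\ge y_2\ge\cdots$ be the moduli of the coefficients of $h$. Choose $l_0$ with $k=o(2^{l_0})$ and $2^{l_0}y_1^2\to0$, and discard the terms of rank below $2^{l_0}$. Write the rest as $\sum_{l\ge l_0}\sigma_lv_l$, where $\sigma_l=2^{l/2}y_{2^l}$ and $v_l$ carries the ranks in $[2^l,2^{l+1})$. Then

$$\sum_l\sigma_l^2\le2,\qquad\|v_l\|\le1,\qquad\|\hat v_l\|_\infty\le2^{-l/2}.$$

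We claim that, uniformly for $l_0\le l\le l'$,

$$|\langle w_1v_l,v_{l'}\rangle|\le C'2^{-(l'-l)/2}+N^{-\eta/5}, \tag{10}$$

$$|\langle w_1v_l,v_{l'}\rangle|\le m\theta+o(1). \tag{11}$$

By (C) and Lemma 2(c), there is $Z$ with $|Z|\le C'2^l$ and $\|P_{I\setminus Z}(w_1v_l)\|\le N^{-\eta/5}$. Also $\|P_Zv_{l'}\|\le C'2^{-(l'-l)/2}$. To bound $\langle w_1v_l,P_Zv_{l'}\rangle$, use $|w|\le1$ for $w$ and (5) for $P_{\Delta_1}w$. This gives (10).

For (11), consider any sequence of choices of $l,l'$. Enlarge $\Delta_1$ to a bounded symmetric $\Delta$ for which (6) holds for $v_l$ with parameter $s^2$. Put $w_2=w-P_\Delta w$. By (5), replacing $w_1$ by $w_2$ costs at most $m\theta+o(1)$. For $\tilde v=\sum_j\omega_j\hat v_l(j)e_j$, independence and (6) give

$$\mathbb E\|P_I(w_2(\tilde v-v_l))\|^2\le s.$$

By Markov's inequality, some realization is $3s2^l$-sparse and has squared error at most $3s$. Apply (C) to $s\tilde v\chi(u)$ and Lemma 2(c) to $\tilde vP_\Delta w$. We obtain $Z$ with

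$$|Z|\le C's2^l,\qquad\|P_{I\setminus Z}(w_2v_l)\|\le\sqrt{3s}+o(1).$$

As before, $|\langle w_2v_l,P_Zv_{l'}\rangle|\le C'\sqrt s+o(1)$. Since $s$ is arbitrary, (11) follows.

The function $w_1$ is real, so the cases $l>l'$ follow by symmetry. Combining (10) and (11) by a geometric mean gives

$$|\langle w_1v_l,v_{l'}\rangle|\le(C'\sqrt\theta+o(1))\,2^{-|l-l'|/4}+N^{-\eta/5}.$$

Multiply by $\sigma_l\sigma_{l'}$ and sum over the $O(\log N)$ values of each index to obtain (9). ∎

The next lemma is the integration-by-parts formula. Here $\partial,\bar\partial$ are the Wirtinger derivatives.

*Lemma 5:* Let $u\in\mathcal T(I)$ be $k$-sparse, with $k\to\infty$ and $\|u\|\le1$. Let $\psi\in C_c^\infty(\mathbb C)$ and $\zeta>0$. There is a symmetric $\Delta_0$ of bounded size such that

$$\big|\big\langle\psi(u)-u\,P_\Delta(\partial\psi(u))-\bar u\,P_\Delta(\bar\partial\psi(u)),\,h\big\rangle\big|\le\zeta+o(1) \tag{12}$$

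for every bounded symmetric $\Delta\supset\Delta_0$ and every $h\in\mathcal T(I)$ with $\|h\|\le1$ and $\|\hat h\|_\infty\le k^{-1/2}$.

*Proof:* Write $u=u_0+u_1$, where $u_0$ consists of the $\lceil\sqrt k\rceil$ largest terms. Then $u_1=\sum x_je_j$ has $\max|x_j|\to0$. Take $\Delta_0$ from Lemma 2(d) for $u_1$, with $\theta$ to be chosen.

We first treat one exponential. Fix $\xi\in\mathbb C$ and put

$$g=e^{i\operatorname{Re}(\bar\xi u)},\qquad Q=P_\Delta g,\qquad R_\xi=\langle g-iQ\operatorname{Re}(\bar\xi u),h\rangle.$$

Let $X_j=\operatorname{Re}(\bar\xi x_je_j)$, $H=\sum X_j$ and $H_\omega=\sum\omega_jX_j$. The function $Q\operatorname{Re}(\bar\xi u_0)$ has bounded norm and $O(\sqrt k)$ frequencies. Hence $R_\xi=\langle g-iQH,h\rangle+o(1)$. Define

$$g_\omega=A\,e^{i\operatorname{Re}(\bar\xi u_0)+iH_\omega},\qquad A=\exp\Big(\frac{1-s}{4s}|\xi|^2\|u_1\|^2\Big)\le e^{|\xi|^2/(4s)}.$$

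*The mean.* Taylor expansion gives

$$\mathbb Ee^{i\omega_jX_j}=\exp\Big(iX_j-\frac{1-s}{2s}X_j^2+O(|x_j|^3)\Big).$$

Moreover,

$$\sum_jX_j^2=\tfrac12|\xi|^2\|u_1\|^2+\tfrac12\operatorname{Re}\sum_j\bar\xi^2x_j^2e_{2j}.$$

The last sum is uniformly bounded. It tends to zero in $L^2$, because $j\mapsto2j$ is at most two-to-one. Therefore $\|\mathbb Eg_\omega-g\|\to0$.

*The variance.* Let $D_j$ denote the difference between the values at $\omega_j=1/s$ and $\omega_j=0$. The Efron–Stein inequality, applied coordinatewise, gives

$$\mathbb E\|V-\mathbb EV\|^2\le s\sum_j\mathbb E\|D_jV\|^2$$

for any vector-valued $V=V(\omega)$. Uniformly in $\omega$ and on $\mathbb Z_N$,

$$D_jg_\omega=\tfrac isX_jg_\omega+O(|x_j|^2),\qquad\sum_j|x_j|^4\to0.$$

By Parseval, each $\hat g_\omega(d)$ thus has variance $O(\max|x_j|^2)$. Since $\Delta$ is bounded, $\mathbb E\|P_\Delta(g_\omega-g)\|^2\to0$.

Now take $V=P_I(g_\omega-iQH_\omega)$. Its mean is $P_I(g-iQH)+o(1)$, and

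$$D_jV=\tfrac isP_I\big(X_j(g_\omega-Q)\big)+O(|x_j|^2),$$

with the error measured in $L^2$. Applying (6) to $W=g_\omega-Q$ gives

$$\mathbb E\|V-\mathbb EV\|^2\le2|\xi|^2A^2\theta/s+o(1). \tag{13}$$

*One realization.* Choose $\omega$ with at most $3sk$ nonzero entries and with $\|V-\mathbb EV\|^2$ at most three times its mean. By (C) for $g_\omega$ and Lemma 2(c) for $QH_\omega$, there is $Z$ with $|Z|\le C'sk$ and $\|P_{I\setminus Z}V\|=o(1)$. Outside $Z$ we use (13). On $Z$ we use $\|P_Zh\|\le C'\sqrt s$, together with $|g|=1$ and (5). Thus

$$\limsup|R_\xi|\le|\xi|e^{|\xi|^2/(4s)}\sqrt{6\theta/s}+C'(1+|\xi|)\sqrt s. \tag{14}$$

For each $\xi$, the infimum of the right side over $s$ tends to zero as $\theta\to0$. Also, (5) gives $|R_\xi|\le C'(1+|\xi|)$ for large $\nu$, uniformly in $\xi$.

Finally, write $\psi(z)=\int\Psi(\xi)e^{i\operatorname{Re}(\bar\xi z)}d\xi$ with $\Psi$ a Schwartz function. The inner product in (12) equals $\int\Psi(\xi)R_\xi\,d\xi$. Fatou's lemma and dominated convergence give (12) for small enough $\theta$. ∎

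### F. Proof of Theorem 2

List $I$ as $n_1,n_2,\dots$ in order of decreasing $|\hat f|$. Let $f_{\le k}$ be the sum of the first $k$ terms and $\tau(k)=\|f-f_{\le k}\|$. The coefficients of $f-f_{\le k}$ have modulus at most $k^{-1/2}$. We may assume that $|I|$ is constant or tends to infinity, and that $\hat f(n_j)\to z_j$ for every $j$. Put

$$\tau_\infty^2=1-\sum_j|z_j|^2.$$

We derive a contradiction in each of three cases.

**Case 1: $\tau_\infty=0$.** This case adapts the classical translation argument for lacunary series; compare [7], [8]. The measure $\lambda$ is the law of $f_\infty=\sum z_j\gamma_j$ on the limit group $\Omega$. So $E=\{f_\infty=0\}$ has measure $|E|\ge\rho+3\epsilon$.

Put $q'=q/(q-2)$ and $\theta=c_0/(4K^2)$. Choose a real polynomial $Q$ with $\|1_E-Q\|_{q'}\le\theta$, and form clusters in $\Lambda$ using its spectrum. Let $Z$ be the finite set of vertices outside the clusters.

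If $h\in L^2(\Omega)$ has spectrum in $\Lambda\setminus Z$, then $\int Q|h|^2$ splits over the clusters. By (B) and Hölder's inequality, exchanging $Q$ and $1_E$ costs at most $K^2\theta$ times the squared norm. Doing this for $h$ and for each cluster, and using (7), gives $\int_E|h|^2\ge(c_0-2K^2\theta)\|h\|^2$. One more application of Hölder gives

$$\int_{E'}|h|^2\ge\frac{c_0}4\|h\|^2\qquad\text{whenever }|E\setminus E'|\le\theta^{q'}. \tag{15}$$

Let $R=|Z|+1$. Choose a neighbourhood $U$ of the identity such that $|E\setminus(E-t)|\le\theta^{q'}/R$ for $t\in U$. For any $t_1,\dots,t_R\in U$, some nontrivial combination of the translates $f_\infty(\cdot+t_i)$ has no coefficients in $Z$. It vanishes on $\bigcap_i(E-t_i)$, so it is zero by (15). Hence any $R$ such translates are linearly dependent.

Suppose that $f_\infty$ has infinite spectrum. We can then choose $R$ of its frequencies whose pairwise differences avoid the finite set $\{\gamma:|\widehat{1_U}(\gamma)|\ge|U|/R\}$. Their Gram matrix on $U$ is strictly diagonally dominant, so these characters are linearly independent on $U$. Their matrix of values at suitable $t_1,\dots,t_R\in U$ is therefore invertible, which makes the translates independent. This is impossible. So $f_\infty$ is a nonzero polynomial, contrary to Lemma 3.

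**Preparation for $\tau_\infty>0$.** Put $\lambda_0(r)=\lambda\{0<|z|\le r\}$, which tends to zero with $r$. Choose $D$ large and then $r\in(0,\tau_\infty)$ small, so that

$$\frac4{D^2}\le\frac\epsilon2,\qquad3K^qD^{2-q}\le\frac{c_0}4,\qquad3D\sqrt{\lambda_0(3Dr)}\le\frac{c_0}4. \tag{16}$$

Let $k$ be the least integer with $\tau(k)\le r$. Then $k\to\infty$ and $\tau(k)\to r$. We may assume that $\tau(jk)$ converges for every fixed $j$. As $j\to\infty$, these limits decrease to some $r_*\in[0,r]$.

**Case 2: $r_*>0$.** By diagonalization, there are $k_1=o(k_2)$ with $\tau(k_1),\tau(k_2)\to r_*$. Put

$$u=f_{\le k_1},\qquad h=f-f_{\le k_2},\qquad w=\chi\big(u/(Dr_*)\big).$$

Then $\|f-u-h\|\to0$, so the law of $u+h$ converges to $\lambda$. Chebyshev's inequality, (4) and (16) give $\int w\ge\rho+2\epsilon$ for large $\nu$. By (C),

$$|\langle uw,h\rangle|\le\sqrt{Ck_1/k_2}+N^{-\eta/5}\to0.$$

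Lemma 4 therefore yields

$$|\langle(u+h)w,h\rangle|\ge c_0r_*^2-o(1). \tag{17}$$

On the support of $w$ we have $|u|\le2Dr_*$. Where also $|h|>Dr_*$, we have $|u+h|\le3|h|$. By (B), this region contributes at most $3K^qD^{2-q}r_*^2+o(1)$ to the left side of (17). On the rest of the support, $|u+h|\le3Dr_*$. By Cauchy–Schwarz and convergence in law, that region contributes at most $3Dr_*^2\sqrt{\lambda_0(3Dr)}+o(1)$. By (16) the total is at most $c_0r_*^2/2+o(1)$, contradicting (17).

**Case 3: $r_*=0$.** Fix a small $\sigma>0$ and put $\psi(z)=z\chi(z/\sigma)$. Then $|\psi|\le2\sigma$ and

$$\partial\psi=\chi(z/\sigma)+\psi_1,\qquad\bar\partial\psi=\psi_2.$$

The functions $\psi_1,\psi_2$ are bounded independently of $\sigma$ and supported in $\sigma\le|z|\le2\sigma$.

Fix $j$ such that $u=f_{\le jk}$ satisfies $\|f-u\|\le\min\{r/2,\sigma^2\}$ for large $\nu$. Then $\mu\{|f-u|>\sigma/2\}\le4\sigma^2$. For $w=\chi(u/\sigma)$ it follows that $\int w\ge\rho+2\epsilon$, and

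$$\|\psi_1(u)\|_1+\|\psi_2(u)\|_1\le C'(\lambda_0(3\sigma)+\sigma^2)+o(1). \tag{18}$$

Take $\Delta_0$ from Lemma 5 with $\zeta=\sigma/\sqrt{2mj}$, and put

$$\Delta=\Delta_0\cup\{d:|\hat w(d)|\ge c_0/(2m)\}.$$

Let $B$ be the union of the clusters that contain no $n_i$ with $i\le k/(2m)$, and put $h=P_Bu$. The set $I\setminus B$ has at most $k/2+O(1)\le k$ elements. Consequently

$$\|h\|\ge\tau(k)-r/2=r/2-o(1),\qquad\|\hat h\|_\infty^2\le2m/k.$$

No edge leaves $B$, so (8) gives

$$\langle uP_\Delta w,h\rangle=\int(P_\Delta w)|h|^2\ge c_0r^2/8-o(1).$$

Now apply (12) to $h/\sqrt{2mj}$. Bound the $\psi(u)$ term by $2\sigma$, and the terms involving $\psi_1,\psi_2$ by (5) and (18). In the limit,

$$c_0r^2/8\le3\sigma+C'(\lambda_0(3\sigma)+\sigma^2).$$

This is false for small $\sigma$, and Theorem 2 is proved. ∎

### G. Proof of Theorem 1

*Part 1.* Fix $L$. There are at most $L$ subgroups of order at most $L$. The probability that one of their cosets contains $a+1$ points of $I$ is $O_L(N^{1-(a+1)\eta_1})=o(1)$.

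We use a special case of Meshulam's inequality [10]. On a finite abelian group whose order has least prime factor $p'$, a nonzero $a$-sparse function with $a\le p'$ vanishes on a fraction at most $(a-1)/p'$ of the group. Thus, when $a,b\le p$, with probability tending to one

$$\rho_L(I)\le(a-1)/p,\qquad\rho_L(J)\le(b-1)/p.$$

If $a+b\le p+1$, these bounds sum to at most $1-1/(a+b-1)$. Apply Theorem 2 to both sets with $\eta=\min\{\eta_1,\eta_2\}$ and $\epsilon=1/(4(a+b))$. For unit vectors $\mathbf x,\mathbf y$, both $|f_{\mathbf x}|$ and $|f_{\mathbf y}|$ exceed $1/L$ on a common set of measure at least $1/(2(a+b))$. By (2),

$$\alpha(I,J)\ge L^{-2}(2(a+b))^{-1/2}.$$

If $a=1$, then $\rho_L(I)=0$ with probability tending to one. By (B) and Hölder's inequality, $|f_{\mathbf y}|\ge1/2$ on a set of measure at least $c_1=(3/(4K^2))^{q/(q-2)}$. Apply Theorem 2 to $I$ with $\epsilon=c_1/2$ and conclude in the same way. The case $b=1$ is symmetric.

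*Part 2.* Choose $a'\le a$ and $b'\le b$ with $2\le a',b'\le p$ and $a'+b'=p+2$. Since $a'\eta_1<1$, with probability tending to one some coset of the subgroup of order $p$ contains $a'$ points of $I$. Likewise, some coset contains $b'$ points of $J$.

Partition $\mathbb Z_p$ into symmetric sets of sizes $a'-1$ and $b'-1$. For real $\mathbf x$ on the $a'$ points, requiring $f_{\mathbf x}(t)=0$ whenever $t\bmod p$ lies in the first set imposes $a'-1$ real linear conditions. So there is a nonzero solution. Choose $\mathbf y$ similarly for the second set. Then $f_{\mathbf x}f_{\mathbf y}=0$.

*Part 3.* For any prescribed nonzero difference, there are $\lfloor N/\ell\rfloor$ disjoint progressions of length $\ell$. Each lies in $J$ with probability at least $N^{-1/2}$, so with probability tending to one some does.

Take the difference to be $i-i'$ for distinct $i,i'\in I'$. The vector $\mathbf x=\mathbf e_i-\mathbf e_{i'}$ and the indicator of the progression give the ratio $\ell^{-1/2}$. If both $I$ and $J$ contain $\ell$ consecutive points, use the coefficients of $(1+z)^{\ell-1}$ and $(1-z)^{\ell-1}$. Both factors and their product have squared norm $\binom{2\ell-2}{\ell-1}$. ∎

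## III. APPLICATIONS

*a) Two-Sided Norm Bounds:* Let $\eta_1+\eta_2>1$, so that $SF$ is polynomially smaller than $N$. Choose $2<q_i<2/(1-\eta_i)$ with $1/q_1+1/q_2=1/2$. The argument for (B) applies to these exponents, and Hölder's inequality gives $\beta=O(1)$. Since $\min\{a,b\}=1$, Theorem 1 shows that, with probability tending to one and without any condition on the factors of $N$,

$$\|\mathbf x\circledast\mathbf y\|\asymp\|\mathbf x\|\,\|\mathbf y\|\qquad\text{for all inputs on }I,J. \tag{19}$$

All-ones inputs give $\beta^2\ge|I||J|/N$, so the exponent in this range is optimal. Beyond it, the upper bound fails, while the lower bound persists throughout the region in Theorem 1.

*b) Adversarial Erasures:* Let $N$ be a large prime and $I$ as in Theorem 2. Simultaneously for all $E$ with $\mu(E)\ge2\epsilon$,

$$\int_E|f|^2\ge\epsilon L^{-2}\|f\|^2\qquad(f\in\mathcal T(I)). \tag{20}$$

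Thus the harmonic frame defined by $I$ is numerically erasure-robust, in the sense of Fickus and Mixon [11], at every fixed erasure rate below one. Its dimension can be $N^{1-\eta}$. For comparison, their guarantee for Singer harmonic frames covers dimension about $\sqrt N$ and rates below $1/2$. The $\Lambda(q)$ inequality alone covers only small rates.

*c) Fourier Sampling at the Additive Rate:* Let $N$ be a large prime, and let $I,J$ satisfy (3) with $\epsilon=1/8$. Draw $M\ge C_0(|I|+|J|)$ independent uniform frequencies $t_i$, where $C_0$ is a large absolute constant.

For unit $\mathbf x$, the set on which $|\operatorname{Re}f_{\mathbf x}|$ and $|\operatorname{Im}f_{\mathbf x}|$ are both at most $1/(2L)$ has measure at most $1/8$. These sets are pullbacks of intersections of four half-spaces in $\mathbb R^{2|I|}$, so they have VC dimension $O(|I|)$. By the Vapnik–Chervonenkis theorem, with probability $1-e^{-\Omega(M)}$ each contains at most $M/4$ samples. The same holds for $J$. Hence, for all inputs,

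$$\frac1M\sum_{i=1}^M|f_{\mathbf x\circledast\mathbf y}(t_i)|^2\ge\frac{\|\mathbf x\|^2\|\mathbf y\|^2}{32L^4}. \tag{21}$$

In the range of (19), this is a lower restricted-isometry bound on the whole image from $O(S+F)$ Fourier samples, with no logarithmic factor.

*d) The $\Lambda(q)$ Property Is Not Enough:* The proof of Theorem 2 uses cyclicity only to ensure that doubling is at most two-to-one. It therefore also applies to $\mathbb Z_p^2$ for odd primes $p$. In that group, consider the hyperbolas $I_d=\{(u,d/u):u\ne0\}$ with $d\ne0$. Every nonzero difference has at most two representations, so (A) and (B) hold with $m=3$ and $q=4$.

With the Legendre symbol as coefficients we obtain the classical Salié sums

$$f_d(s,t)=\sum_{u\ne0}\Big(\frac up\Big)e^{2\pi i(su+td/u)/p}.$$

For $st\ne0$, the substitution $u\mapsto td/(su)$ shows that $f_d(s,t)=0$ whenever $std$ is a nonresidue. If $d$ is a nonresidue, $f_1f_d$ therefore vanishes off the axes. On the axes, both factors are Gauss sums of modulus $\sqrt p$, except at the origin, where they vanish. Thus

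$$\alpha(I_1,I_d)\le\sqrt{2/(p-1)}.$$

So no argument based only on (A), (B) and the absence of small subgroups can prove Theorem 2.

## IV. CONCLUSIONS

On random supports of polynomial size, away from the critical exponents, circular convolution either has zero divisors coming from a small subgroup or has the RNMP with a dimension-free constant. For prime $N$ this extends uniform stability from the properly separated regime to all sparsities up to $N^{1-\eta}$.

The size of the constant remains open. For prime $N$ and both densities equal to $N^{-\eta}$, Theorem 1 shows that it is positive and at most $e^{-\Omega(1/\eta)}$ as $\eta\to0$. We conjecture that the progressions behind this upper bound give the correct order: there is an absolute constant $C_1$ such that $\alpha(I,J)\ge e^{-C_1/\eta}$ with probability tending to one.
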